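# How Far Beyond Weighted Model Counting? The Complexity of Normalizing over Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic logic programs with several stable models per world are often evaluated by dividing the probability of each world evenly among its models. Kiesel, Totis and Kimmig treat this task as second level algebraic model counting and show that definability can reduce it to ordinary weighted model counting. We determine how far such a reduction can go for ground normal programs. Any polynomial number of leading bits of the success probability can be computed in polynomial time with a #P oracle, without any definability. In contrast, deciding whether it exceeds 1/2 is $\mathrm{PP}^{\mathrm{PP}}$-hard under polynomial-time Turing reductions. Hence, polynomially many calls to a model counter cannot decide this unless the counting hierarchy collapses. The bound is tight up to randomization, as a randomized polynomial-time algorithm with a $\mathrm{PP}^{\mathrm{PP}}$ oracle solves the problem. The hardness proof rests on programs of size polynomial in $n$ whose success probability exceeds 1/2 by a positive amount of at most $2^{-2^n}$.

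## 1 Introduction

Many quantitative extensions of logic programming are solved by counting. In ProbLog (De Raedt et al. 2007), every choice of the probabilistic facts determines one model. Inference is therefore weighted model counting, a special case of algebraic model counting (AMC) (Kimmig et al. 2017). NeurASP (Yang et al. 2020) and smProbLog (Totis et al. 2021) permit several stable models per choice and give each an equal share of its probability. We write $\mathrm{SUCC}^{sm}$ for the success probability under this *maximum entropy* semantics.

Kiesel et al. (2022) placed $\mathrm{SUCC}^{sm}$, maximum a posteriori (MAP) inference and expected utility maximization in a common framework, second level algebraic model counting (2AMC). They compile the program into an sd-DNNF in which the outer variables come first, and they relax this order for inner variables that are *defined* by the outer ones. If all inner variables are defined, $\mathrm{SUCC}^{sm}$ reduces to AMC. Wang et al. (2024) later showed that the order alone does not ensure tractability and identified $\mathbf X$-determinism as a sufficient condition for $\mathrm{SUCC}^{sm}$. This raises the question whether a better encoding could remove the second level for every program.

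For other second level tasks, the obstacle is known. MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete (Park and Darwiche 2004), and the problems for which Oztok et al. (2016) introduced constrained compilation are $\mathrm{PP}^{\mathrm{PP}}$-complete. These tasks apply a maximum or a threshold to the inner count, whereas $\mathrm{SUCC}^{sm}$ only divides by it. Mauá and Cozman (2020) classify inference under the credal semantics, which does not involve this division. The work closest to ours is by Mauá et al. (2024), who also study the complexity of the maximum entropy semantics, over L-stable models. While $\mathrm{SUCC}^{sm}$ inherits PP-hardness from ProbLog, we are not aware of an earlier proof of hardness for the second level of the counting hierarchy.

We show that normalization reaches this level, and that it does so through differences far too small to appear in polynomially many digits. In detail:

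- We compute $b$ leading bits of $\mathrm{SUCC}^{sm}$ with a #P oracle, in time polynomial in $b$ and the size of the program (Theorem 3).
- We construct programs whose success probability is doubly exponentially close to 1/2 without being equal to it (Theorem 7).
- We prove that exact comparison with 1/2 is $\mathrm{PP}^{\mathrm{PP}}$-hard under Turing reductions. This holds for tight programs in which all probabilities are 1/2 and every world has a stable model (Theorem 9).
- We give a matching upper bound under randomized Turing reductions (Theorem 11). Under the same reductions, exact comparison on unconstrained sd-DNNFs is complete for PP, one level lower (Theorem 12).

Proofs that are only sketched in the main text are given in full in Appendix A.

## 2 Preliminaries

A *theory* is a ground normal logic program, a CNF or an sd-DNNF, that is, a smooth, deterministic and decomposable negation normal form. The models of a program are its stable models. A program is *tight* if its positive dependency graph is acyclic.

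**Definition 1 (Success Probability).** An *instance* consists of a theory, a query atom $q$ and a set $\mathbf X$ of independent probabilistic facts with rational probabilities, which do not occur in rule heads. An assignment $\mathbf x$ to $\mathbf X$ is a *world* and has probability $P(\mathbf x)$. Let $\#(\mathbf x)$ be the number of models in this world and $\#_q(\mathbf x)$ the number of those that satisfy $q$. Then
$$\mathrm{SUCC}^{sm}(q)=\sum_{\mathbf x}P(\mathbf x)\,\frac{\#_q(\mathbf x)}{\#(\mathbf x)},\qquad\text{where } 0/0=0 .$$

This is the 2AMC task of Kiesel et al. (2022) with outer variables $\mathbf X$. An inner variable is *defined* if, in each world, it has the same value in all models. If all inner variables are defined, then $\#(\mathbf x)\le 1$ and the sum is a weighted model count. We call a program *simple* if it is tight, all its probabilities are 1/2 and every world has a stable model.

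**Example 1 (Running Example).** Consider the simple program
$$0.5::a.\quad 0.5::b.\quad c\leftarrow a,\mathit{not}\,c'.\quad c'\leftarrow \mathit{not}\,c.\quad d\leftarrow b,c,\mathit{not}\,d'.\quad d'\leftarrow \mathit{not}\,d.$$
The query $c$ fails whenever $a$ is false. It holds in one of the two models of $\{a,\neg b\}$ and in two of the three models of $\{a,b\}$. Thus, $\mathrm{SUCC}^{sm}(c)=\frac14(\frac12+\frac23)=\frac7{24}$.

Every world may contribute a new denominator, so the exact value can be exponentially long. We therefore consider two tasks with short answers.

**Definition 2 (APPROX, COMPARE).**

- APPROX: **Given** an instance and $b$ in unary, **find** a rational that equals $\mathrm{SUCC}^{sm}(q)$ up to relative error $2^{-b}$.
- COMPARE: **Given** an instance and a rational $\theta\in[0,1]$, **decide** whether $\mathrm{SUCC}^{sm}(q)>\theta$.

The counting hierarchy has the levels $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\dots$, and GapP consists of the differences of #P functions. Models can be checked in polynomial time, so $\#$ and $\#_q$ are in #P. We use four known results.

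**(T1)** #P contains the non-negative integer functions computable in polynomial time. Both #P and GapP are closed under uniform sums of exponentially many terms and uniform products of polynomially many factors. This holds relative to every oracle (Fenner et al. 1994).

**(T2)** For every $g\in\#\mathrm P$, some $\tilde g$ with $g/2\le\tilde g\le 2g$ is computable in polynomial time with a $\Sigma_2^p$ oracle (Stockmeyer 1985). Moreover, $\#\mathrm P^{\Sigma_2^p}\subseteq\mathrm{FP}^{\#\mathrm P}$ (Toda and Watanabe 1992).

**(T3)** The following problem is $\mathrm{PP}^{\mathrm{PP}}$-complete (Wagner 1986; Torán 1991). Given a Boolean circuit $\Psi(x,y)$ with $x,y\in\{0,1\}^n$ and an integer $\kappa$, decide whether at least $\kappa$ strings $x$ satisfy $|\{y:\Psi(x,y)=1\}|\ge 2^{n-1}$.

**(T4)** For all $L,W\ge2$ there is a generator from seeds of length $O(\log L\cdot\log(LW))$ to $L$-bit strings with the following property. Using its output in place of uniform bits changes the acceptance probability of any width-$W$ branching program that reads the bits once, in order, by at most 1/4. Each output bit is computable in time polynomial in the seed length (Nisan 1992).

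## 3 Approximate Normalization

Once a count is known up to a constant factor, we can replace its reciprocal by a polynomial. This removes the second level without any definability.

**Theorem 3 (Approximation Is First Level).** APPROX can be solved in polynomial time with a #P oracle.

*Proof.* Let $\nu$ be the number of variables, let $g=\#$, and take $\tilde g$ from (T2). Worlds with $\tilde g(\mathbf x)=0$ have no model, and we skip them. For the others, let $h(\mathbf x)$ be the least power of two that is at least $2\tilde g(\mathbf x)$. Then $g\le h\le 8g\le 2^{\nu+3}$. With $m=6b$, put
$$r(\mathbf x)=\sum_{j<m}\frac{\#_q\cdot(h-g)^j}{h^{j+1}}=\frac{\#_q}{g}\Bigl(1-\bigl(1-\tfrac gh\bigr)^m\Bigr).$$
Since $(7/8)^6<1/2$, the sum $\sum_{\mathbf x}P(\mathbf x)r(\mathbf x)$ has relative error at most $2^{-b}$. Multiply it by $2^{(\nu+3)m}$ and by the denominators of all input probabilities. By (T1), the result is in $\mathrm{GapP}^{\Sigma_2^p}$, and by (T2) it is computable with a #P oracle. ∎

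**Example 2 (cont.).** In the world $\{a,b\}$, the estimate $h=4$ replaces the ratio $\frac23$ by a partial sum of $\frac24(1+\frac14+\frac1{16}+\cdots)$.

By Theorem 3, COMPARE is also a first level task whenever the distance to $\theta$ is at least $2^{-\mathrm{poly}}$. To obtain a stronger lower bound, we need instances that come much closer to the threshold.

## 4 Hardness of Exact Normalization

We first replace programs by a more convenient description of their values.

**Definition 4 (Ratio Sum).** A *ratio sum* is given by two Boolean circuits. The first computes an integer $a(w)$ in binary from an index $w\in\{0,1\}^s$. The second, $C(w,y)$, determines $c(w)=1+|\{y:C(w,y)=1\}|$. The *value* is $\sum_w a(w)/c(w)$. In a *plain* ratio sum, $c(w)\ge1$ is instead computed in binary by a circuit.

A plain ratio sum becomes a ratio sum if we let $C$ test $y<c(w)-1$. Unused indices receive the term $0/1$.

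**Lemma 5 (Ratio Sums as Programs).** From a ratio sum with value $S$ we can construct in polynomial time a simple program with $\mathrm{SUCC}^{sm}(q)=\frac12+2^{-t}S$ for some integer $t\ge1$.

*Proof.* Choose $\ell$ with $|a(w)|\le2^\ell$ for all $w$. The bits of $w$ are the probabilistic facts. The program guesses $y$, a bit $d$ and an integer $0\le v<2^{\ell+1}$. For each guessed bit $o$, it has the rules $o\leftarrow\mathit{not}\,o'$ and $o'\leftarrow\mathit{not}\,o$. Acyclic rules, with one atom per gate, compute
$$\mathit{ok}\equiv(d=1\wedge y=0)\vee(d=0\wedge C(w,y)),\qquad q\equiv\bigl(v<2^\ell+d\cdot a(w)\bigr).$$
The rule $\mathit{bad}\leftarrow\mathit{not}\,\mathit{bad},\mathit{not}\,\mathit{ok}$ removes the guesses that falsify $\mathit{ok}$. Each remaining guess gives exactly one stable model. Hence $\#(w)=2^{\ell+1}c(w)$ and $\#_q(w)=2^\ell c(w)+a(w)$, which proves the claim with $t=s+\ell+1$. ∎

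Next, we need ratio sums with very small values. We start from the integral
$$\varepsilon_N=\int_0^1\xi^N(1-\xi)^N\,d\xi=\sum_{k=0}^N\frac{(-1)^k\binom Nk}{N+k+1},\qquad 0<\varepsilon_N\le4^{-N},\tag{1}$$
which is known from elementary prime number estimates (Nair 1982). For exponential $N$, the numerators in (1) have exponentially many bits. Modulo 1, however, only their residues matter.

**Lemma 6 (Small Constants).** Let $N\ge2$ and $A,E\ge1$ be integers in binary with $A^E\le2^N$. In polynomial time with a #P oracle, we can construct a plain ratio sum with value exactly $A^E\varepsilon_N$.

*Proof (Sketch).* We split each term of (1) into fractions with prime power denominators. Modulo a prime power, a binomial coefficient is a sum of exponentially many efficiently computable traces. This yields a plain ratio sum that is correct up to an integer. The oracle finds that integer, and we subtract it. ∎

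The trace formula is a prime power version of coefficient extraction by summing over a finite field, as used by Kayal and Saha (2012). Lemma 6 already shows how close a success probability can come to a threshold.

**Theorem 7 (Near Ties).** For every $n\ge1$ there is a simple program of size polynomial in $n$ with $0<\mathrm{SUCC}^{sm}(q)-\frac12\le2^{-2^n}$. Conversely, for a simple program with $\nu$ atoms, $|\mathrm{SUCC}^{sm}(q)-\frac12|$ is zero or at least $2^{-O(2^\nu)}$.

*Proof.* Apply Lemma 6 with $N=2^n$ and $A=E=1$, and then Lemma 5. For the converse, the denominator of the difference divides $2^{\nu+1}\operatorname{lcm}(1,\dots,2^\nu)$, which is $2^{O(2^\nu)}$ by Chebyshev's bound. ∎

It remains to use these constants to test an inner count. Rational functions are a classical tool for such tests (Beigel et al. 1995). Our denominators, however, must themselves be model counts, and changing an exponentially large count by one barely changes its reciprocal. We amplify the change by cancellation among exponentially many reciprocals.

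**Lemma 8 (Exponential Decay from Reciprocals).** Let $H\ge8$ be an integer, $\gamma=H^2/(H^2+1)$ and
$$R(z)=\sum_{j=-H^2}^{H^2}\frac{(-1)^j\gamma^{j^2}}{z^2+j^2}.$$
Then $6e^{-\pi z}/z\le R(z)\le9e^{-\pi z}/z$ for all $1\le z\le H/2$.

*Proof (Sketch).* Without the weights $\gamma^{j^2}$, the sum over all integers is $\pi/(z\sinh\pi z)$. The weights change this by a bounded factor and make the truncation error negligible. ∎

Although there are exponentially many weights, each is a product of some of the polynomially many numbers $\gamma^{2^i}$. Up to a common scaling, Lemma 6 supplies these factors. This leads to our main result.

**Theorem 9 (Second Level Hardness).** COMPARE is $\mathrm{PP}^{\mathrm{PP}}$-hard under deterministic polynomial-time Turing reductions, even for simple programs and $\theta=1/2$.

*Proof (Sketch).* For the problem in (T3), let $g(x)$ be the inner count. For each $\tau\ge2^{n-1}$, we form a count $z(x,\tau)$ that attains a fixed minimum $z_0$ exactly when $g(x)=\tau$. By Lemma 8, $\sum_{x,\tau}R(z(x,\tau))$ is close to $R(z_0)$ times the number of such pairs. We compare it with $(\kappa-\frac12)R(z_0)$. By Lemma 6, a positive multiple of the difference is the value of a ratio sum. ∎

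This limits every approach that reduces $\mathrm{SUCC}^{sm}$ to AMC through definability, whichever auxiliary variables and reformulations it uses.

**Corollary 10 (Limit of Definability).** Suppose a polynomial-time algorithm decides COMPARE on simple programs, given an oracle for the exact value of instances whose inner variables are all defined. Then the counting hierarchy collapses to $\mathrm P^{\mathrm{PP}}$.

*Proof.* The oracle returns weighted model counts, which are in $\mathrm{FP}^{\#\mathrm P}$. Theorem 9 then gives $\mathrm{PP}^{\mathrm{PP}}\subseteq\mathrm P^{\mathrm{PP}}$, and the higher levels follow by induction. ∎

## 5 Matching Upper Bounds

The value of an instance can have exponentially many bits, so it is not obvious that two levels of counting suffice. The standard way to handle such numbers in the counting hierarchy is to evaluate sums of short fractions modulo 1 (Hesse et al. 2002; Allender et al. 2009). We combine this with a randomized search for the first significant bit.

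**Theorem 11 (Two Levels Suffice).** COMPARE is in $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$. Hence, it is equivalent to the $\mathrm{PP}^{\mathrm{PP}}$-complete problems under randomized polynomial-time Turing reductions.

*Proof (Sketch).* Let $S$ be the difference to the threshold and $K$ a random integer with about $i$ bits. If $|S|$ is much smaller than $2^{-i}$, then $KS$ is close to zero. If it is much larger, $KS$ is often far from every integer. When the bits of $K$ come from (T4), one second level count approximates $KS$ modulo 1, even for exponential $i$. Binary search finds the magnitude of $S$, and one more count finds its sign. ∎

We can now also say how much compilation achieves without order constraints. The hardness part below is elementary and similar to the #P-hardness result of Wang et al. (2024) for circuits without $\mathbf X$-determinism.

**Theorem 12 (Unconstrained Circuits).** If the theory is an sd-DNNF, then COMPARE is PP-hard and in $\mathrm{BPP}^{\mathrm{PP}}$, and APPROX is #P-hard.

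*Proof (Sketch).* The counts in a given world are now computable in polynomial time, which saves one level in Theorem 11. For hardness, we give many additional models to the worlds that falsify a given CNF. ∎

## 6 Conclusion

Up to randomized polynomial-time Turing reductions, the complexity of $\mathrm{SUCC}^{sm}$ is as follows.

| Theory | APPROX | COMPARE |
|---|---|---|
| ground normal program | #P | $\mathrm{PP}^{\mathrm{PP}}$ |
| unconstrained sd-DNNF | #P | PP |

The reduction to weighted model counting that Kiesel et al. obtain from definability thus has a counterpart for all ground normal programs if polynomially many digits suffice. For exact comparison, it has none unless the counting hierarchy collapses.

These are worst-case results: we do not claim that Theorem 3 is practical, and we give no treewidth bound for the hard programs. It remains open whether the upper bound can be derandomized and whether hardness holds under uniform many-one reductions.

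## Appendix A: Full Proofs

### A.1 Small Constants

We begin with the trace formula.

**Lemma i (Binomial Coefficients as Sums of Traces).** Let $p$ be prime, $f\ge1$, $Q=p^d>N+1$ and $0\le k\le N$. Let $\mathcal F$ consist of the monic polynomials $F\neq Y$ in $\mathbb Z[Y]$ that have coefficients in $\{0,\dots,p-1\}$, are irreducible modulo $p$ and have degree dividing $d$. Let $M_F$ be the $Q^f$-th power of the companion matrix of $F$, and let $T_F=\operatorname{tr}\bigl((I+M_F)^NM_F^{\,Q-1-k}\bigr)$. Then
$$\sum_{F\in\mathcal F}T_F\equiv(Q-1)\binom Nk\pmod{p^f}.$$

*Proof.* Let $\mathcal O$ be the ring of integers of the unramified extension of $\mathbb Q_p$ of degree $d$. Then $\mathcal O/p\mathcal O=\mathbb F_Q$, and the group $\mu\subseteq\mathcal O$ of $(Q-1)$-th roots of unity maps bijectively onto $\mathbb F_Q^*$.

Modulo $p$, we have $\prod_{F\in\mathcal F}F=Y^{Q-1}-1$. By Hensel's lemma, each $F$ therefore splits over $\mathcal O$. Taken over all $F$, the roots reduce to every element of $\mathbb F_Q^*$ exactly once.

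Let $\beta$ be such a root, and let $\zeta\in\mu$ satisfy $\beta\equiv\zeta\pmod p$. Taking $p$-th powers turns a congruence modulo $p^i$ into one modulo $p^{i+1}$. Hence $\beta^{Q^f}\equiv\zeta^{Q^f}=\zeta\pmod{p^f}$. The eigenvalues of $M_F$ are the numbers $\beta^{Q^f}$ for the roots $\beta$ of $F$, so
$$\sum_FT_F\equiv\sum_{\zeta\in\mu}(1+\zeta)^N\zeta^{-k}=\sum_{j=0}^N\binom Nj\sum_{\zeta\in\mu}\zeta^{j-k}=(Q-1)\binom Nk\pmod{p^f\mathcal O}.$$
The last step uses $|j-k|\le N<Q-1$. Both ends are integers, and $p^f\mathcal O\cap\mathbb Z=p^f\mathbb Z$. ∎

**Proof of Lemma 6.** The indices are the triples $(k,p,F)$ such that

- $0\le k\le N$,
- $p$ is a prime divisor of $m=N+k+1$, and
- $F$ lies in the set $\mathcal F$ of Lemma i for the least $d$ with $Q=p^d>N+1$.

Since $Q\le(2N+1)(N+1)$, a triple can be encoded with $s=O(\log N)$ bits. Valid triples can be recognized in deterministic polynomial time by the standard tests for primality and for irreducibility over $\mathbb F_p$.

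Let $p^f$ be the largest power of $p$ dividing $m$. We give the triple the denominator $p^f$ and the numerator
$$(-1)^kA^E\,\bigl((Q-1)\,m/p^f\bigr)^{-1}\,T_F\ \bmod p^f ,$$
where the inverse is taken modulo $p^f$. The matrices have dimension $O(\log N)$, and all exponents have polynomially many bits. Repeated squaring modulo $p^f$ thus computes the numerator in polynomial time. We obtain a plain ratio sum, whose value we call $\sigma$.

Let $u_p$ be an inverse of $m/p^f$ modulo $p^f$. By Lemma i, the terms for fixed $k$ and $p$ add up to $(-1)^kA^E\binom Nk u_p/p^f$ modulo 1. By the Chinese remainder theorem, $\sum_{p\mid m}u_p/p^f\equiv1/m\pmod1$. Together with (1), this gives
$$\sigma=J+A^E\varepsilon_N\quad\text{for an integer }J,\qquad 0<A^E\varepsilon_N\le2^{-N}\le\tfrac14 .$$

Round each of the at most $2^s$ terms down to a multiple of $2^{-s-3}$. By (T1), a #P oracle computes the sum of the rounded terms. This sum lies in $[J-\frac18,J+\frac14]$ and hence determines $J$. We append the term $-J/1$. ∎

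### A.2 Hardness

**Proof of Lemma 8.** Write $\gamma=e^{-\lambda}$, so that $1/(2H^2)\le\lambda\le1/H^2$. Consider
$$G(\zeta)=\frac{\pi e^{-\lambda\zeta^2}}{(z^2+\zeta^2)\sin\pi\zeta},\qquad M(z)=\frac{\pi e^{\lambda z^2}}{z\sinh\pi z}.$$
The poles of $G$ are the integers and $\pm iz$. The residue at an integer $j$ is $(-1)^j\gamma^{j^2}/(z^2+j^2)$, and the residue at each of $\pm iz$ is $-M(z)/2$.

Integrate $G$ around the rectangle $|\operatorname{Im}\zeta|\le H$, $|\operatorname{Re}\zeta|\le m+\frac12$, and let the integer $m$ tend to infinity. Throughout the rectangle, $|e^{-\lambda\zeta^2}|\le e^{\lambda H^2}\le e$. On the vertical sides, $|\sin\pi\zeta|\ge1$ and $|z^2+\zeta^2|\ge m^2$, so their contribution tends to zero. On the horizontal sides $\zeta=\xi\pm iH$, we have $|\sin\pi\zeta|\ge\sinh\pi H$ and
$$|z^2+\zeta^2|=|\zeta-iz|\,|\zeta+iz|\ge\xi^2+(H-z)^2\ge\xi^2+1 .$$
Each horizontal side thus contributes at most $\pi^2e/\sinh\pi H$. The residue theorem gives
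$$\Bigl|\sum_{j\in\mathbb Z}\frac{(-1)^j\gamma^{j^2}}{z^2+j^2}-M(z)\Bigr|\le\frac{\pi e}{\sinh\pi H}\le18e^{-\pi H}.$$

For $|j|>H^2$, we have $\gamma^{j^2}\le e^{-H^2/2}\le e^{-\pi H}$, and $\sum_{|j|>H^2}j^{-2}\le1$. Hence $|R(z)-M(z)|\le20e^{-\pi H}$. Using $z\le H/2$ and $H\ge8$, we get
$$ze^{\pi z}\,|R(z)-M(z)|\le10He^{-\pi H/2}<0.01 .$$
Finally, $z\ge1$ and $\lambda z^2\le\frac14$ imply
$$ze^{\pi z}M(z)=\frac{2\pi e^{\lambda z^2}}{1-e^{-2\pi z}}\in[6.2,\,8.1].$$
The last two estimates prove the claim. ∎

**Proof of Theorem 9.** By Lemma 5, an oracle for COMPARE on simple programs with $\theta=1/2$ decides whether a ratio sum is positive. In particular, it compares the number of satisfying assignments of a circuit with any given integer. By binary search, it simulates a #P oracle, so we may use Lemma 6.

Let $(\Psi,\kappa)$ be an instance of (T3) with $n\ge1$. Put $g(x)=|\{y:\Psi(x,y)=1\}|$ and $\bar g(x)=|\{y:\Psi(x,y)=0\}|=2^n-g(x)$. Let $K$ be the number of $x$ with $g(x)\ge2^{n-1}$. We must decide whether $K\ge\kappa$.

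*Step 1: a sign that decides the instance.* Let $U$ be the set of pairs $u=(x,\tau)$ with $x\in\{0,1\}^n$ and an integer $2^{n-1}\le\tau\le2^n$. Then $|U|\le4^n$. Put $z_0=2n4^n$ and
$$z(u)=z_0+n\bigl(g(x)-\tau\bigr)^2=n\bigl(g(x)^2+2\tau\,\bar g(x)+\tau^2+2^{n+1}(2^n-\tau)\bigr).\tag{2}$$
Take $R$ and $\gamma$ from Lemma 8 with $H=8n4^n$. The lemma applies because $1\le z_0\le z(u)\le3n4^n\le H/2$.

Exactly $K$ pairs have $z(u)=z_0$. Every other pair has $z(u)\ge z_0+n$, and therefore
$$0<R(z(u))\le\tfrac32e^{-\pi n}R(z_0)\le\tfrac32\,16^{-n}R(z_0).$$
Together, these other pairs contribute at most $\frac38R(z_0)$. It follows that
$$\Delta:=2\sum_{u\in U}R(z(u))-(2\kappa-1)R(z_0)=\bigl(2(K-\kappa)+1+\eta\bigr)R(z_0)$$
for some $0\le\eta\le\frac34$. Since $R(z_0)>0$, we have $\Delta>0$ if and only if $K\ge\kappa$.

*Step 2: the weights.* Let $r$ be least with $2^r>H^4$, and let $N=2^r(H^2+1)$. Both $r$ and the bit length of $N$ are $O(n)$. For $0\le i<r$, define
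$$B_{i,1}=(H^2)^{2^i}\varepsilon_N,\qquad B_{i,0}=(H^2+1)^{2^i}\varepsilon_N .$$
Since $(H^2+1)^{2^r}\le2^N$, Lemma 6 provides $2r$ plain ratio sums
$$B_{i,\beta}=\sum_{w}\frac{a_{i,\beta}(w)}{c_{i,\beta}(w)},$$
which we pad to a common index length. For $|j|\le H^2$, let $\beta_0(j),\dots,\beta_{r-1}(j)$ be the binary digits of $j^2$. Then
$$\prod_{i<r}B_{i,\beta_i(j)}=\varepsilon_N^r\,(H^2)^{j^2}(H^2+1)^{2^r-1-j^2}=\Lambda\gamma^{j^2},\tag{3}$$
where $\Lambda=\varepsilon_N^r(H^2+1)^{2^r-1}$ is positive and does not depend on $j$.

*Step 3: one ratio sum.* Add an element $*$ with $z(*)=z_0$. Put $\omega_*=1-2\kappa$ and $\omega_u=2$ for $u\in U$. Expanding the product in (3) gives
$$\Lambda\Delta=\sum_{u\in U\cup\{*\}}\ \sum_{|j|\le H^2}\ \sum_{w_0,\dots,w_{r-1}}\frac{\omega_u(-1)^j\prod_{i<r}a_{i,\beta_i(j)}(w_i)}{\bigl(z(u)^2+j^2\bigr)\prod_{i<r}c_{i,\beta_i(j)}(w_i)} .$$
The index $(u,j,w_0,\dots,w_{r-1})$ has polynomial length, and the numerator is computable from it in polynomial time.

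By (2), the denominator is a polynomial of degree at most four in $g(x)$ and $\bar g(x)$, which is constant for $u=*$. Its coefficients are non-negative integers computable from the index in polynomial time, and its constant term is at least one. After subtracting one, we therefore still have a polynomial with non-negative coefficients. Its value is the number of tuples that consist of

- a monomial $g^\alpha\bar g^{\alpha'}$,
- a non-negative integer below the coefficient of that monomial, and
- $\alpha$ strings that satisfy $\Psi(x,\cdot)$ and $\alpha'$ strings that falsify it.

After padding with zeros to a fixed length, these tuples are recognized by a circuit that we can construct in polynomial time.

Thus, $\Lambda\Delta$ is the value of a ratio sum. By Lemma 5, one more call to COMPARE decides whether it is positive. ∎

### A.3 Upper Bounds

**Proof of Theorem 11.** Let $S=(\mathrm{SUCC}^{sm}(q)-\theta)/32$, so that $|S|\le2^{-5}$. Write $S=\sum_{w\in\Omega}a_w/c_w$, with one term for each world and one for $\theta$. The integers $a_w$ and $c_w\ge1$ are computable in $\mathrm{FP}^{\#\mathrm P}$, and $c_w\le2^\ell$ for a polynomially bounded $\ell\ge1$ that we can read off the input. With $L=\ell|\Omega|$, either $S=0$ or $|S|\ge2^{-L}$.

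Let $\|\cdot\|$ denote the distance to the nearest integer. Put $W=256(L+1)|\Omega|$, and note that $L$ and $W$ have polynomially many bits. For $0\le j\le L$, define
$$\psi_j=\sum_{w\in\Omega}\Bigl\lfloor W\cdot\frac{2^ja_w\bmod c_w}{c_w}\Bigr\rfloor .$$
Each rounding loses less than one, so
$$\|\psi_j/W-2^jS\|\le\frac1{256(L+1)}.\tag{4}$$

For $0\le i\le L$ and bits $\rho_0,\dots,\rho_L$, put $Z=\sum_{j\le i}\rho_j\psi_j$ and $K=\sum_{j\le i}\rho_j2^j$. By (4), $\|Z/W-KS\|\le1/256$. We say that *test $i$ fires* if $\|Z/W\|>3/32$. The test has two properties.

(a) If $|S|\le2^{-i-5}$, it never fires, because $|KS|\le1/16$.

(b) If $|S|\ge2^{-i-2}$, it fires with probability at least 1/2 for uniform bits. To see this, take the least $j$ with $2^j|S|\ge1/4$. Then $j\le i$ and $2^j|S|<1/2$. Flipping $\rho_j$ changes $KS$ by $\pm2^jS$. Whatever the other bits are, one of the two values of $\rho_j$ therefore gives $\|KS\|\ge1/8$, and then the test fires.

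The test is computed by a width-$W$ branching program that stores the partial sum of $Z$ modulo $W$. If we draw the bits from the generator of (T4), then (a) still holds, and (b) holds with probability at least 1/4.

Given the seed, $Z$ is a sum over pairs $(j,w)$ of non-negative integers. Each of them is computable in $\mathrm{FP}^{\#\mathrm P}$, using modular exponentiation for $2^j$. By (T1), $Z$ is in $\#\mathrm P^{\#\mathrm P}$, so a $\mathrm{PP}^{\mathrm{PP}}$ oracle computes it by binary search. The same holds for each $\psi_j$.

We use $O(\log L)$ values of $i$. For each, we repeat the test polynomially often and say that it fires if any repetition does. With probability at least 2/3, every test that we use and that satisfies the hypothesis of (b) then fires. Assume that this happens.

If test $L$ does not fire, then $|S|<2^{-L-2}$ and hence $S=0$. Otherwise, since test 0 never fires by (a), binary search finds an $i$ such that test $i$ does not fire and test $i+1$ does. By (a) and (b),
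$$\tfrac1{64}<|2^iS|<\tfrac14 .$$
By (4), the representative of $\psi_i/W$ modulo 1 in $[-\frac12,\frac12)$ then has the same sign as $S$. This decides COMPARE. The equivalence follows together with Theorem 9. ∎

**Proof of Theorem 12.** Conditioning and model counting take polynomial time on sd-DNNFs. In the preceding proof, $a_w$ and $c_w$ are therefore computable without an oracle. Then $Z$ and $\psi_j$ are in #P, and a PP oracle suffices.

For hardness, let $\varphi$ be a CNF with non-tautological clauses $C_1,\dots,C_m$ over $n$ variables $\mathbf X$, each of probability 1/2. Introduce inner variables $s_0,\dots,s_m$ and $y_1,\dots,y_{n+2}$. Let $D_j$ be the term that makes $s_j$ true and all other $s_i$ false. The formula
$$\Bigl(D_0\wedge\bigwedge_i\neg y_i\Bigr)\vee\bigvee_{j=1}^m(D_j\wedge\neg C_j)$$
is a disjunction of pairwise inconsistent terms, so smoothing turns it into an sd-DNNF of polynomial size.

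Take $q=s_0$. A world that falsifies $f$ clauses has $1+2^{n+2}f$ models, exactly one of which satisfies $q$. Writing $\#\varphi$ for the number of models of $\varphi$, we obtain
$$\#\varphi\le2^n\,\mathrm{SUCC}^{sm}(q)\le\#\varphi+\tfrac14 .$$
Thus, for $1\le\kappa\le2^n$, we have $\#\varphi\ge\kappa$ if and only if $\mathrm{SUCC}^{sm}(q)>(\kappa-\frac12)2^{-n}$. Moreover, APPROX with $b=n+3$ determines $\#\varphi$ by rounding. ∎
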